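# RIESZ ESTIMATORS WITH MANY COMPONENTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study continuous piecewise linear regression with $p$ bounded affine components on a cube of fixed dimension $m$. There are $n$ observations with Gaussian errors, and nothing is assumed about the regions. The components have only $(m+1)p$ coefficients, yet the minimax risk under the uniform design is $\min\{p^{m+1}/n,\;n^{-2/(m+2)}\}$, up to a factor $n^{o(1)}$. A polynomial time algorithm that is not told $p$ attains this rate up to logarithms, and with high probability its estimate has $O(p\log n)$ components. For the uniform design we also give a consistent rule for selecting $p$, and show that BIC with no cap on $p$ is inconsistent when $m\ge2$.

## 1. INTRODUCTION

Suppose that the conditional expectation of $Y$ given $\mathbf X=(X_1,\dots,X_m)$ moves continuously among $p$ affine regimes, and that neither the regimes nor the regions in which they apply are known. By a theorem of Ovchinnikov (2002), the regression function has the form

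$$f(x)=\bigvee_{j\in J}\bigwedge_{i\in E_j}\big(r_i^0+r_i^1x_1+\cdots+r_i^mx_m\big),\qquad E_j\subseteq\{1,\dots,p\}.\tag{$\mathcal R$}$$

Aliprantis, Harris, and Tourky (2004) gave the name ***Riesz estimators*** to estimators of this form, and proved that two least squares procedures are consistent when the size of the expression is held fixed. Their work leaves three questions. How many observations does a model with $p$ components require? Can it be fitted without searching through the Boolean forms, whose number is doubly exponential in $p$? And can $p$ be estimated, a problem that they single out in their Example 7.5?

This paper answers these questions in fixed dimension. Throughout, $\mathbf X$ takes values in the cube $[-1,1]^m$, the components are bounded by one on the cube, and the errors are standard normal.

Counting the coefficients in $(\mathcal R)$ suggests a squared error of order $p/n$. We show that under the uniform design the minimax risk is instead

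$$\rho(n,p)=\min\Big\{\frac{p^{m+1}}n,\ n^{-2/(m+2)}\Big\},\tag{$\mathcal M$}$$

up to a factor $n^{o(1)}$, uniformly in $p$. Thus the Boolean form costs far more to estimate than the coefficients. The second term in $(\mathcal M)$ is the rate for arbitrary Lipschitz functions (Stone, 1982). With one or two regressors, a Riesz model with $n^{1/6}$ components already has the same minimax exponent as that non-parametric model.

The lower bound comes from a geometric construction. Balogh, Regev, Smyth, Steiger, and Szegedy (2004), improving on Matoušek (1991), found monotone paths with $p^{2-o(1)}$ turns in arrangements of $p$ lines. Zanotti (2025) deduced that a function with $p$ components can have $p^{m+1-o(1)}$ pieces, and noted the upper bound $O(p^{m+1})$. These theorems do not control the slopes or the sizes of the pieces, and so do not say how many pieces matter in a sample of a given size. We construct, for every $\eta>0$, functions with bounded slopes and $p^{m+1-\eta}$ congruent bumps. The bumps can be switched on and off independently, and are almost as wide and as high as their number allows. The idea of repeating a small pattern along a grid, so that the copies share hyperplanes, is taken from the papers on monotone paths. To control sizes and slopes we combine it with a shear and an expansion in digits.

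Our second result is computational. Given $k$ candidate components, in any dimension, one linear program of polynomial size finds their best fitting sup-inf form exactly. This replaces the exhaustive search in Module II of the algorithm `RIESZVAR(i)` of Aliprantis, Harris, and Tourky. With a budget constraint, the same program yields a form with at most $1+2p\delta^{-1}\log n$ components whose residual sum of squares is within a factor $1/(1-\delta)$ of the best possible with $p$. We use it in an algorithm, `RIESZFIT`, which runs in polynomial time for fixed $m$ and is not told $p$. Under every design its risk is at most $\rho(n,p)$ times a power of $\log n$, and with high probability it returns a Riesz estimator with $O(p\log n)$ components. The exponent in its running time is of order $m^2$, and we make no claim of practical speed.

The earlier algorithms with guarantees that we know of address different settings. Diakonikolas, Li, and Voloshinov (2020) take the regions to be rectangles. Ghosh, Pananjady, Guntuboyina, and Ramchandran (2019) treat convex functions. Siahkamari, Gangrade, Kulis, and Saligrama (2020) obtain non-parametric rates for differences of convex functions. Kanj and Lee (2026) prove local convergence for differences of max-affine functions, with good dependence on the dimension, when the slopes are separated and the regimes have probabilities bounded below.

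We close with the selection of $p$, where a third exponent appears. At a fixed regression function, $p$ components can absorb about $p^m$ units of noise. Let the design be uniform and let the true components lie strictly inside the bound. We show that the penalty $p^\alpha\log^3n$, minimized over all $p\ge1$, is consistent exactly when $\alpha\ge m$. BIC, for which $\alpha=1$, selects a number of components that grows like a power of $n$ whenever $m\ge2$. By contrast, Mendes (2026) proves consistency of BIC for smooth transition regressions when the search is confined to $o(\log n)$ regimes.

## 2. RIESZ FUNCTIONS

We collect here the notation and the facts that are used later. Let $\Omega=[-1,1]^m$, and let $|x|$ be the maximum norm on $\mathbb R^m$. Lipschitz constants refer to this norm. The letter $C$ denotes constants that depend only on $m$, unless we say otherwise.

For a non-empty finite set $F$ of affine functions, $F^{\vee\wedge}$ is the set of functions $\bigvee_j\bigwedge_{\ell\in E_j}\ell$ with $\emptyset\ne E_j\subseteq F$. If every member of $F$ is $L$-Lipschitz, then so is every member of $F^{\vee\wedge}$. Changing each $\ell$ by at most $\epsilon$ changes such an expression by at most $\epsilon$.

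**Lemma 2.1** (Ovchinnikov (2002); Aliprantis, Harris, and Tourky (2004, Corollary 4.17))**.** *A continuous function on $\mathbb R^m$ or on $\Omega$ belongs to $F^{\vee\wedge}$ if and only if it agrees at each point with some member of $F$.*

**Definition 2.2.** *Let $\mathbf A$ be the set of affine functions that are bounded in absolute value by one on $\Omega$, that is, whose coefficients satisfy $\sum_{j=0}^m|r^j|\le1$. The class $\mathcal R_p\subseteq C(\Omega)$ is the union of the sets $F^{\vee\wedge}$ over all $F\subseteq\mathbf A$ with $|F|\le p$.*

The class $\mathcal R_p$ is compact, being a finite union of continuous images of $\mathbf A^p$. Its members are $1$-Lipschitz and bounded by one.

We use two standard consequences of the Sauer–Shelah lemma; see Matoušek (2002, Chapter 10). Half-spaces cut at most $(n+1)^{m+1}$ subsets from $n$ points of $\mathbb R^m$. Also, $q$ open half-spaces of $\mathbb R^d$ produce at most $(q+1)^d$ membership patterns. The empty set and the whole space count as half-spaces. By a **block** we mean an intersection of at most $2m$ half-spaces of $\mathbb R^m$, each open or closed.

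The next lemma is a version of the usual count of faces in an arrangement; compare Zanotti (2025, Theorem 2.2).

**Lemma 2.3.** *If $|F|=q$, then the following hold.*

1. *The set $F^{\vee\wedge}$ has at most $2^{(q+1)^{m+1}}$ members.*
2. *For each $f\in F^{\vee\wedge}$ there is a partition of $\Omega$ into at most $Cq^{m+1}$ blocks, on each of which $f$ coincides with a member of $F$.*

*Proof.* (1) For a given $f\in F^{\vee\wedge}$, whether $f(x)>y$ depends only on the set $\{\ell\in F:\ell(x)>y\}$. There are at most $(q+1)^{m+1}$ such sets.

(2) The graphs of the members of $F$ and the walls $x_j=\pm1$ form an arrangement of $q+2m$ hyperplanes in $\mathbb R^{m+1}$. The signs of all the differences $\ell(x)-y$ are constant on each relatively open face, and hence so is the sign of $f(x)-y$. It follows that the graph of $f$ over $\Omega$ is a union of closed $m$-dimensional faces.

Subdivide these faces barycentrically. A simplex of the subdivision corresponds to a chain of faces of dimensions $0,1,\dots,m$. The affine hulls of the faces in a chain are determined by a list of $m+1$ hyperplanes. Given the hulls and one face, there are at most two choices for the next face. So there are at most $2^m(q+2m)^{m+1}$ simplices. Their projections cover $\Omega$ and have disjoint interiors.

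To obtain a partition, fix $x_0\in\Omega$ on none of the facet hyperplanes of the projected simplices. Assign $x$ to the simplex that contains $x+t(x_0-x)$ for all small $t>0$. The points assigned to a simplex form that simplex with some of its facets removed, which is a block. ■

## 3. RIESZ FUNCTIONS WITH MANY BUMPS

At most $\delta^{-m}$ disjoint cubes of half-width $\delta$ fit in $\Omega$. By Lemma 2.3, putting an optional bump on each of about that many cubes requires at least a constant times $\delta^{-m/(m+1)}$ components. In this section we show that this exponent can be reached with bounded slopes.

**Definition 3.1.** *A number $\gamma>0$ is **attainable** if for every $\eta>0$ there are a finite set $\Gamma\subseteq\mathbb Q^m$ and a non-zero continuous function $\psi$ vanishing outside $\Omega$ with the following property. For every sufficiently small $\delta>0$ there are a continuous function $\phi$ vanishing outside $\Omega$, pairwise disjoint cubes $Q_i=z_i+\delta\Omega\subseteq\Omega$ for $1\le i\le N$, and a set $H$ of affine functions with gradients in $\Gamma$, such that:*

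1. *$\phi$ is constant on each $Q_i$.*
2. *For every $\sigma\in\{0,1\}^N$, the set $H^{\vee\wedge}$ contains the function*
$$\phi_\sigma(x)=\phi(x)+\delta\sum_{i=1}^N\sigma_i\,\psi\Big(\frac{x-z_i}\delta\Big).$$
3. *$|H|\le\delta^{-\gamma-\eta}$ and $N\ge\delta^{-m+\eta}$.*

Since $\eta$ is arbitrary, it is enough to verify (3) up to factors that do not depend on $\delta$. If $L=\max_{g\in\Gamma}\sum_j|g_j|$, then all the $\phi_\sigma$ are $L$-Lipschitz, and by (1) so is $\psi$.

**Example 3.2.** The number $1$ is attainable. Take $\phi=0$ and $\psi(x)=(1-|x|)^+$, and let the $z_i$ be the points of $3\delta\mathbb Z^m$ with $|z_i|\le\frac12$. The components are $0$ and the functions $\delta\pm(x_j-z_{ij})$. Only $O(1/\delta)$ of these are distinct. ■

To lower the exponent we shall tilt the vertical axis slightly.

**Lemma 3.3.** *Let $\theta\in\mathbb R^m$ satisfy $L|\theta|\le\frac12$, and define $S(x,y)=(x+y\theta,y)$ on $\mathbb R^m\times\mathbb R$.*

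1. *If $\ell(x)=g\cdot x+c$ and $\sum_j|g_j|\le L$, then $S$ maps the graph of $\ell$ onto the graph of $\ell/(1+g\cdot\theta)$.*
2. *If $\chi$ is $L$-Lipschitz and vanishes outside $\Omega$, then $S$ maps its graph onto the graph of a continuous function $\chi^\theta$ vanishing outside $\Omega$. The part over $\Omega$ is mapped onto the part over $\Omega$.*
3. *In the setting of Definition 3.1, let $c_i$ be the value of $\phi$ on $Q_i$. Then the cubes $Q_i+c_i\theta$ are disjoint subsets of $\Omega$, the function $\phi^\theta$ is constant on each of them, and*
$$(\phi_\sigma)^\theta(x)=\phi^\theta(x)+\delta\sum_i\sigma_i\,\psi^\theta\Big(\frac{x-z_i-c_i\theta}\delta\Big).$$

*Proof.* For (1), substitute $x=x'-y\theta$ in $y=g\cdot x+c$ and solve for $y$.

For (2), the map $T_\chi(x)=x+\chi(x)\theta$ differs from the identity by a contraction, so it is a homeomorphism of $\mathbb R^m$. It fixes every point outside $\Omega$, and therefore maps $\Omega$ onto itself. Put $\chi^\theta=\chi\circ T_\chi^{-1}$.

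For (3), the first two assertions follow from $T_\phi(Q_i)=Q_i+c_i\theta$. The graph of $\phi_\sigma$ is obtained from that of $\phi$ by replacing $Q_i\times\{c_i\}$, whenever $\sigma_i=1$, with $(z_i,c_i)+\delta\operatorname{graph}(\psi|_\Omega)$. Since $S$ is linear, it maps the latter set onto $(z_i+c_i\theta,c_i)+\delta\operatorname{graph}(\psi^\theta|_\Omega)$. ■

The next lemma is the main step.

**Lemma 3.4.** *If $\gamma$ is attainable, then so is the number $\gamma'$ defined by*
$$\frac1{\gamma'}=1+\frac1{(m+1)\gamma}.$$

*Proof.* Fix $\eta>0$, and take $\Gamma$, $\psi$ and $L$ as supplied for $\gamma$ and $\eta$. Since $\Gamma$ is finite and rational, there is a constant $C_\Gamma$ with the following property. For every $g\in\Gamma$ and every integer $b\ge1$, the expression $v-g\cdot u$ takes at most $C_\Gamma b$ values as $(u,v)$ ranges over
$$W=\{0,\dots,b-1\}^m\times\{0,\dots,b-1\}.$$
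For an integer $a\ge2$ put
$$b=a^m,\qquad B=5ab,\qquad\theta=(a^{-1},a^{-2},\dots,a^{-m}).$$
Then $b=(B/5)^{m/(m+1)}$ and $|W|=(B/5)^m$. Fix $a$ so large that
$$L|\theta|\le\tfrac12,\qquad C_\Gamma b\le B^{\frac m{m+1}+\eta},\qquad|W|\ge B^{m-\eta}.\tag{3.1}$$

*Step I: A set of well separated points.* For $(u,v)\in W$ the point $u+v\theta$ lies in $[0,2b]^m$. We claim that distinct members of $W$ give points at distance at least $1/a$. This is clear if $v=v'$. Otherwise $0<|v-v'|<a^m$, and we let $j\le m$ be the least index such that $a^j$ does not divide $v-v'$. Then $(v-v')a^{-j}$ is a multiple of $1/a$ that is not an integer. So the $j$th coordinates differ by at least $1/a$.

For a word $w=((u_1,v_1),\dots,(u_k,v_k))\in W^k$ define
$$u_w=\sum_{l=1}^kB^{-l}u_l,\qquad y_w=\sum_{l=1}^kB^{-l}v_l,\qquad x_w=u_w+y_w\theta.$$
Thus $(x_w,y_w)=S(u_w,y_w)$. Since $B-1\ge4ab$, we have $x_w\in[0,\frac14]^m$ and $0\le y_w\le\frac18$. If $w$ and $w'$ first differ in position $l$, then
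$$|x_w-x_{w'}|\ge B^{-l}\Big(\frac1a-\frac{2b}{B-1}\Big)\ge\frac{B^{-l}}{2a},\qquad|y_w-y_{w'}|\le2bB^{-l}\le B|x_w-x_{w'}|.\tag{3.2}$$

*Step II: A terrace at each point.* Let $\tau=B^{-k}/(8a)$ and $K_w=x_w+\tau\Omega\subseteq\Omega$. By (3.2), the distance between $K_w$ and $K_{w'}$ is at least $\frac12|x_w-x_{w'}|$. Define
$$G(x)=0\vee\bigvee_{w\in W^k}\Big[y_w-2B\big(|x-x_w|-\tau\big)^+\Big].$$
On $K_w$, the term indexed by $w'\neq w$ is at most $y_{w'}-B|x_w-x_{w'}|\le y_w$. Hence $G=y_w$ on $K_w$. Also, $G$ vanishes outside $\Omega$.

The components of $G$ are among $0$, the constants $y_w$, and the functions $y_w+2B\tau\pm2B(x_j-x_{w,j})$. The numbers $y_w$ and $y_w\pm2Bx_{w,j}$ are multiples of $1/(bB^k)$ in $[-B,B]$. So $G$ has $O(B^k)$ components. Here and below the implied constants do not depend on $k$ or $\delta$.

*Step III: A sheared copy on each terrace.* Given a small $\delta$, choose $k$ with $B^k\le\delta^{-\gamma'}<B^{k+1}$, and put $\delta_0=\delta/\tau$. Then $\delta_0$ is of order $\delta^{1-\gamma'}$, which tends to zero with $\delta$. Take $\phi$, $H$ and $N$ from Definition 3.1 at scale $\delta_0$. For a family $\sigma=(\sigma_w)_{w\in W^k}$ of elements of $\{0,1\}^N$ let
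$$\phi'_\sigma(x)=G(x)+\tau\sum_{w\in W^k}(\phi_{\sigma_w})^\theta\Big(\frac{x-x_w}\tau\Big).$$
By Lemma 3.3 and Step II, these functions have the shape required in Definition 3.1, with bump $\psi^\theta$ and scale $\tau\delta_0=\delta$. The number of bumps is
$$|W|^kN\ge B^{k(m-\eta)}\delta_0^{-m+\eta},$$
which is of order $\delta^{-m+\eta}$.

*Step IV: Counting the components.* Outside the cubes $K_w$ we have $\phi'_\sigma=G$. Over $K_w$ the graph of $\phi'_\sigma$ is
$$S\big((u_w,y_w)+\tau\operatorname{graph}(\phi_{\sigma_w}|_\Omega)\big).$$
By Lemma 3.3(1), this set is covered by the graphs of the functions
$$\frac{g\cdot x+\tau c+(y_w-g\cdot u_w)}{1+g\cdot\theta},\qquad\text{where }g\cdot x+c\text{ belongs to }H.$$
For fixed $g$, the number $y_w-g\cdot u_w=\sum_lB^{-l}(v_l-g\cdot u_l)$ takes at most $(C_\Gamma b)^k$ values. Let $H'$ consist of these functions and the components of $G$. By Lemma 2.1, every $\phi'_\sigma$ belongs to $(H')^{\vee\wedge}$. By (3.1),
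$$|H'|\le O(B^k)+\delta_0^{-\gamma-\eta}B^{k(\frac m{m+1}+\eta)}=O\Big(\delta^{-\gamma'}+\delta^{-(1-\gamma')\gamma-\frac{m\gamma'}{m+1}-\eta}\Big).$$
The definition of $\gamma'$ says that $(1-\gamma')\gamma=\gamma'/(m+1)$. Therefore $|H'|=O(\delta^{-\gamma'-\eta})$.

Finally, the gradients of the members of $H'$ are among $0$, the vectors $\pm2Be_j$, and the vectors $g/(1+g\cdot\theta)$ with $g\in\Gamma$. These form a finite rational set that does not depend on $\delta$. ■

**Theorem 3.5.** *The number $m/(m+1)$ is attainable.*

*Proof.* Start from Example 3.2 and apply Lemma 3.4 repeatedly. The reciprocals of the resulting exponents are the partial sums of $\sum_{i\ge0}(m+1)^{-i}=(m+1)/m$. Given $\eta$, choose one of these exponents that is at most $m/(m+1)+\eta/2$, and apply Definition 3.1 to it with $\eta/2$. ■

## 4. THE MINIMAX RISK OF PIECEWISE LINEAR REGRESSION

We turn to the statistical model.

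**Definition 4.1.** *In the **Riesz regression model** we observe $n\ge3$ independent pairs $(\mathbf X_t,Y_t)$ with*
$$Y_t=f(\mathbf X_t)+\xi_t.$$
*Here $f\in\mathcal R_p$, the vector $\mathbf X_t$ has a distribution $\mu$ on $\Omega$, called the **design**, and $\xi_t$ is standard normal and independent of $\mathbf X_t$.*

We write $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$. For $v,w\in\mathbb R^n$ we write $\langle v,w\rangle_n=\frac1n\sum_tv_tw_t$ and $\|v\|_n^2=\langle v,v\rangle_n$. In these expressions a function stands for its vector of values at the $\mathbf X_t$.

**Theorem 4.2.** *Let $\mu$ be uniform. For every $\epsilon>0$ there is $c=c(m,\epsilon)>0$ such that for all $n$, all $p$ and every estimator $\hat f$,*
$$\sup_{f\in\mathcal R_p}\mathbb E\|\hat f-f\|_\mu^2\ \ge\ \frac cn\,\big[n\rho(n,p)\big]^{1-\epsilon}.$$

*Proof.* Put $P=n\rho(n,p)=\min\{p^{m+1},n^{m/(m+2)}\}$. Comparing the two constant functions $0$ and $n^{-1/2}$ gives a lower bound of order $1/n$. So we may assume that $P$ exceeds any constant depending on $m$ and $\epsilon$.

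Choose $\eta>0$ with $(m-\eta)/(m+(m+1)\eta)\ge1-\epsilon$. Apply Theorem 3.5 with this $\eta$ and with $\delta=P^{-1/(m+(m+1)\eta)}$. This gives
$$|H|\le P^{1/(m+1)}\le p,\qquad N\ge P^{1-\epsilon}.$$
Also $\delta^{-m}\le P\le n^{m/(m+2)}$, so that $n\delta^{m+2}\ge1$.

Each $\phi_\sigma$ is $L$-Lipschitz and vanishes on the boundary of $\Omega$, so $|\phi_\sigma|\le L$. Likewise $|\psi|\le L$. A member of $H$ that agrees with $\phi_\sigma$ somewhere in $\Omega$ is therefore bounded by $3L$ on $\Omega$. By Lemma 2.1, the functions
$$f_\sigma=\frac{\phi_\sigma}{3L\sqrt{n\delta^{m+2}}}$$
belong to $\mathcal R_p$.

Changing $\sigma_i$ changes $f_\sigma$ only on $Q_i$. The change has squared norm $\beta/n$, where $\beta=\|\psi\|_\mu^2/(9L^2)\in(0,1)$. The two corresponding laws of the sample have Kullback–Leibler divergence $\beta/2$, and hence total variation distance at most $\frac12$.

Given $\hat f$, let $\hat\sigma_i$ indicate which of the two possible restrictions of $f_\sigma$ to $Q_i$ is closer to $\hat f$. Each index with $\hat\sigma_i\ne\sigma_i$ contributes at least $\beta/(4n)$ to the loss. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), for some $\sigma$ the expected number of such indices is at least $\frac N2(1-\frac12)$. So the risk is at least $\beta N/(16n)$. ■

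The matching upper bound is proved in Section 6.

## 5. LEAST SQUARES OVER SUP-INF FORMS

This section is deterministic, and the dimension plays no role in it. Fix points $\mathbf X_1,\dots,\mathbf X_n$, a vector $Y\in\mathbb R^n$, and a set $D$ of $k$ affine functions. Let
$$\operatorname{OPT}(p)=\min\big\{\|Y-f\|_n^2:\ f\in F^{\vee\wedge},\ F\subseteq D,\ |F|\le p\big\}.$$

Our starting point is the two-point property of lattices that is familiar from the Kakutani–Stone theorem; compare Lemma 4.13 and Theorem 4.14 of Aliprantis, Harris, and Tourky (2004). It lets us remove the Boolean form from the problem.

**Lemma 5.1.** *Let $F\subseteq D$, and let $a_t\le b_t$ for $1\le t\le n$. The following are equivalent.*

1. *Some $h\in F^{\vee\wedge}$ satisfies $a_t\le h(\mathbf X_t)\le b_t$ for all $t$.*
2. *For every ordered pair $(s,t)$, some $\ell\in F$ satisfies $\ell(\mathbf X_s)\ge a_s$ and $\ell(\mathbf X_t)\le b_t$.*

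*When they hold, one may take*
$$h=\bigvee_{s=1}^n\bigwedge\{\ell\in F:\ell(\mathbf X_s)\ge a_s\}.\tag{5.1}$$

*Proof.* Let $h=\bigvee_j\bigwedge_{\ell\in E_j}\ell$ satisfy (1), and choose $j$ attaining the supremum at $\mathbf X_s$. Every $\ell\in E_j$ has $\ell(\mathbf X_s)\ge a_s$, and one of them has $\ell(\mathbf X_t)\le h(\mathbf X_t)\le b_t$. Conversely, under (2) the $s$th infimum in (5.1) is over a non-empty set. It is at least $a_s$ at $\mathbf X_s$, and at most $b_t$ at every $\mathbf X_t$. ■

Let $V_t=\{\ell(\mathbf X_t):\ell\in D\}$. Consider the following linear program. Its variables are a weight $z_\ell\ge0$ for each $\ell\in D$, and a probability distribution $\pi_t$ on $V_t$ for each $t$.

$$\begin{aligned}\min\ &\frac1n\sum_{t=1}^n\sum_{v\in V_t}\pi_t(v)(Y_t-v)^2\\ \text{s.t.: }&\sum_{\ell\in D}z_\ell\le p,\\ &\sum_{\ell:\ \ell(\mathbf X_s)\ge a,\ \ell(\mathbf X_t)\le b}z_\ell\ \ge\ \pi_s\big([a,\infty)\big)+\pi_t\big((-\infty,b]\big)-1.\end{aligned}\tag{$\mathcal{LP}$}$$

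The last constraint is imposed for all $s,t$ and all $a\in V_s$, $b\in V_t$. So the program has at most $(n+1)k$ variables and $O(n^2k^2)$ constraints.

To round its solution we combine two known devices. One is the common threshold used for minimum cut problems; see Hochbaum (2001). The other is the filtering by which Lin and Vitter (1992) trade cost against the number of facilities in the median problem.

**Theorem 5.2.** *From an optimal solution of $(\mathcal{LP})$ one can compute the following in a number of operations polynomial in $n$ and $k$.*

1. *For any $0<\delta<1$, a set $F\subseteq D$ and a function $h\in F^{\vee\wedge}$ with*
$$|F|\le1+\frac{2p\log n}\delta\qquad\text{and}\qquad\|Y-h\|_n^2\le\frac{\operatorname{OPT}(p)}{1-\delta}.$$
2. *When $p=k$, an exact minimizer of $\|Y-h\|_n$ over $D^{\vee\wedge}$.*

*Proof.* Let $f\in F_0^{\vee\wedge}$ attain $\operatorname{OPT}(p)$. Take $z$ to be the indicator of $F_0$, and $\pi_t$ to be the point mass at $f(\mathbf X_t)$. The right side of the last constraint is then positive only if $f(\mathbf X_s)\ge a$ and $f(\mathbf X_t)\le b$. In that case the left side is at least one, by Lemma 5.1. So the value of $(\mathcal{LP})$ is at most $\operatorname{OPT}(p)$.

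Now let $(z,\pi)$ be optimal. For $0<\theta\le1$ define the quantile
$$q_t(\theta)=\min\{v\in V_t:\pi_t((-\infty,v])\ge\theta\}.$$
By minimality, $\pi_t([q_t(\theta),\infty))>1-\theta$.

Let $0\le\delta<1$. For $0<\theta\le1-\delta$ put $a_t=q_t(\theta)$ and $b_t=q_t(\theta+\delta)$. Every $h$ with $a_t\le h(\mathbf X_t)\le b_t$ for all $t$ satisfies
$$\|Y-h\|_n^2\le\Phi(\theta):=\frac1n\sum_t\Big(\big[(Y_t-q_t(\theta))^+\big]^2+\big[(q_t(\theta+\delta)-Y_t)^+\big]^2\Big).$$
Integrate the two terms separately and enlarge each range of integration to $(0,1]$. This gives
$$\int_0^{1-\delta}\Phi(\theta)\,d\theta\le\frac1n\sum_t\int_0^1(Y_t-q_t(\theta))^2\,d\theta.$$
The right side is the value of $(\mathcal{LP})$. Since $\Phi$ is a step function with at most $2nk$ jumps, we can find by inspection a $\theta$ with $\Phi(\theta)\le\operatorname{OPT}(p)/(1-\delta)$. Fix this $\theta$.

By the constraints of $(\mathcal{LP})$, each of the $n^2$ sets
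$$D_{st}=\{\ell\in D:\ \ell(\mathbf X_s)\ge a_s,\ \ell(\mathbf X_t)\le b_t\}$$
has weight strictly greater than $(1-\theta)+(\theta+\delta)-1=\delta$. In particular these sets are non-empty. Taking $\delta=0$ and $F=D$ in Lemma 5.1 proves (2).

For (1), recall that the total weight is at most $p$. By averaging, for any subfamily of the sets $D_{st}$, some $\ell$ belongs to at least a fraction $\delta/p$ of them. Repeatedly add to $F$ a function that belongs to the largest number of sets not yet met. After $j$ steps at most $n^2e^{-j\delta/p}$ sets remain, so none remains once $j>2p\delta^{-1}\log n$. Formula (5.1) now gives $h$. ■

## 6. `RIESZFIT`

Theorem 5.2 cannot be applied directly to the observations. Their mean squared residual is close to one, so a multiplicative error in it would swamp the rate $(\mathcal M)$ unless $\delta$ were tiny. We therefore first remove the noise with a discontinuous fit, and then apply the theorem to the fitted values.

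Let $D_n$ be the set of members of $\mathbf A$ whose coefficients are multiples of $1/n$. Then $n\le|D_n|\le(2n+1)^{m+1}$. Rounding coefficients toward zero moves any member of $\mathbf A$ into $D_n$, and changes it by at most $(m+1)/n$ on $\Omega$.

A **move** on a vector $v\in\mathbb R^n$ chooses a block and a function $\ell\in D_n$, and replaces $v_t$ by $\ell(\mathbf X_t)$ for all $\mathbf X_t$ in the block. For given regressors there are at most $M=(2n+1)^{(2m+1)(m+1)}$ distinct moves. Put
$$\Lambda_k=\frac{2(k+3)\log(nM)}n.$$

The algorithm is shown in Table 1. Its first module builds a decision list greedily, in the manner of the Prepend algorithm of Tosh and Hsu (2022).

> **`RIESZFIT`**
>
> **Module I:** Put $v^0=0$. For $k=1,\dots,n$, obtain $v^k$ from $v^{k-1}$ by the move that minimizes $\|Y-v^k\|_n$. Let $\hat v$ be the vector $v^k$, $0\le k\le n$, that minimizes $\|Y-v^k\|_n^2+2\Lambda_k$.
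>
> **Module II:** For $q=1,2,\dots,|D_n|$, apply Theorem 5.2(1) with candidates $D_n$, responses $\hat v$, budget $q$ and $\delta=\frac12$. Call the result $h_q$. Let $\hat f$ be the first $h_q$ for which $\|\hat v-h_q\|_n^2\le\rho(n,q)\log^3n$. If there is none, let $\hat f=0$.

TABLE 1. The `RIESZFIT` algorithm.

The subsets that half-spaces cut from the sample can be listed in $n^{O(m)}$ operations. So the algorithm uses $n^{O(m^2)}$ operations, together with $n^{O(m)}$ linear programs of size $n^{O(m)}$. These bounds do not involve $p$.

**Lemma 6.1.** *In the model of Definition 4.1, with probability at least $1-1/n$,*
$$\|\hat v-f\|_n^2\le C\rho(n,p)\log^2n.$$

*Proof.* Condition on the regressors, and put
$$\Delta(v)=\|Y-v\|_n^2-\|Y-f\|_n^2=\|v-f\|_n^2-2\langle\xi,v-f\rangle_n.$$
At most $M^k$ vectors can be reached from $0$ in $k$ moves. By the Gaussian tail bound, outside an event of probability at most $\sum_{k\ge0}2M^k(nM)^{-k-3}\le1/n$, for every $k$ each such vector satisfies $|\langle\xi,v-f\rangle_n|\le\sqrt{\Lambda_k}\,\|v-f\|_n$. It then satisfies
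$$\tfrac12\|v-f\|_n^2-2\Lambda_k\le\Delta(v)\le2\|v-f\|_n^2+\Lambda_k.\tag{6.1}$$

Suppose that $\Omega$ has a partition into $N$ blocks, on each of which $f$ is within $\epsilon$ of a member of $D_n$. We claim that
$$\|\hat v-f\|_n^2\le C\Big(\epsilon^2+\frac{N\log^2n}n\Big).\tag{6.2}$$
Let $K=\lceil N\log n\rceil$. The left side is at most $4$, so we may assume that $K\le n$.

The partition provides $N$ moves. Let $w$ be the result of applying all of them to $0$. By (6.1), $\Delta(w)\le2\epsilon^2+\Lambda_N$. If each of these moves is applied separately to an arbitrary vector $v$, the $N$ decreases in $\Delta$ add up to $\Delta(v)-\Delta(w)$, because the blocks partition the sample. The greedy move does at least as well as their average. Hence
$$\Delta(v^{k+1})-\Delta(w)\le(1-1/N)\big(\Delta(v^k)-\Delta(w)\big).$$
Since $(1-1/N)^K\le1/n$ and $\Delta(v^0)\le2+\Lambda_0$, it follows that
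$$\Delta(v^K)\le2\epsilon^2+\Lambda_N+(2+\Lambda_0)/n.$$
If $\hat v=v^{\hat k}$, then (6.1) and the choice of $\hat k$ give
$$\tfrac12\|\hat v-f\|_n^2\le\Delta(\hat v)+2\Lambda_{\hat k}\le\Delta(v^K)+2\Lambda_K.$$
This proves (6.2).

By Lemma 2.3 we may take $N\le Cp^{m+1}$ and $\epsilon=(m+1)/n$. Alternatively, we may cut $\Omega$ into $j^m$ equal cubes, where $j=\lceil n^{1/(m+2)}\rceil$, and use constants. This gives $N=j^m$ and $\epsilon=1/j+1/n$. The better of the two choices proves the lemma. ■

**Theorem 6.2.** *For every design $\mu$, every $p$ and every $f\in\mathcal R_p$, the output of `RIESZFIT` is a Riesz estimator that satisfies*
$$\mathbb E\|\hat f-f\|_\mu^2\le C\rho(n,p)\log^{m+2}n.$$
*Moreover, if $n\ge n_0(m)$, then with probability at least $1-1/n$ it has at most $5p\log n$ components.*

*Proof.* Write $\rho=\rho(n,p)$. Since $|\hat f-f|\le2$ and $\rho\ge1/n$, we may assume that $n$ is large. For the same reason, events of probability $O(1/n)$ do not affect the risk bound.

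Let $p'=\min\{p,|D_n|\}$, and note that $\rho(n,p')=\rho$. Rounding the components of $f$ gives a function within $(m+1)/n$ of $f$ that has at most $p'$ components, all in $D_n$. On the event of Lemma 6.1, Theorem 5.2 therefore gives
$$\|\hat v-h_{p'}\|_n^2\le2\Big(\|\hat v-f\|_n+\frac{m+1}n\Big)^2\le\rho\log^3n.$$
So Module II stops at some $q\le p'$. Consequently $\hat f$ has at most $1+4p\log n\le5p\log n$ components, and
$$\|\hat f-f\|_n^2\le C\rho\log^3n.\tag{6.3}$$

It remains to pass from the sample to $\mu$. For a fixed $g$ with $|g|\le1$, the Chernoff bound shows that $\|g-f\|_n^2\le\frac12\|g-f\|_\mu^2$ has probability at most $\exp(-n\|g-f\|_\mu^2/32)$. Thus, for any finite set $\mathcal G$ of such functions, with probability at least $1-1/n$,
$$\|g-f\|_\mu^2\le2\|g-f\|_n^2+\frac{32\log(n|\mathcal G|)}n\qquad\text{for all }g\in\mathcal G.\tag{6.4}$$

Suppose first that $\rho=p^{m+1}/n$. Let $\mathcal G$ be the union of the sets $F^{\vee\wedge}$ over $F\subseteq D_n$ with $|F|\le5p\log n$. Lemma 2.3 gives $\log|\mathcal G|\le C(p\log n)^{m+1}$, and the result follows from (6.3) and (6.4).

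Otherwise $\rho=\epsilon^2$, where $\epsilon=n^{-1/(m+2)}$. The $1$-Lipschitz functions on $\Omega$ that are bounded by one have a uniform $\epsilon$-net $\mathcal G$ with $\log|\mathcal G|\le C\epsilon^{-m}=Cn\rho$ (Kolmogorov and Tikhomirov, 1959). Apply (6.4) to a member of the net within $\epsilon$ of $\hat f$, and use (6.3). ■

Theorems 4.2 and 6.2 together establish $(\mathcal M)$.

**Corollary 6.3.** *For fixed $m$ and the uniform design, as $n\to\infty$ and uniformly in $p$,*
$$\inf_{\hat f}\sup_{f\in\mathcal R_p}\mathbb E\|\hat f-f\|_\mu^2=n^{o(1)}\min\Big\{\frac{p^{m+1}}n,\ n^{-2/(m+2)}\Big\}.$$

## 7. SELECTING THE NUMBER OF COMPONENTS

In this section the design is uniform, and $f$ stays fixed as $n\to\infty$. Let $p_0$ be the least $p$ with $f\in\mathcal R_p$. We assume that the $p_0$ components of $f$ have maximum absolute value strictly less than one on $\Omega$. Constants may now depend on $f$.

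Write $\operatorname{RSS}(g)=n\|Y-g\|_n^2$ and $\operatorname{RSS}_p=\min_{g\in\mathcal R_p}\operatorname{RSS}(g)$. For $\alpha>0$ and $\lambda_n>0$, let $\hat p_n$ be the smallest minimizer over all $p\ge1$ of
$$\operatorname{RSS}_p+\lambda_np^\alpha.$$
BIC is the case $\alpha=1$ and $\lambda_n=(m+1)\log n$. The rule uses exact least squares, and we make no claim about its running time.

The next lemma measures how much noise the class $\mathcal R_p$ can fit. Its first part treats a function through its level sets, a device also used in shape restricted estimation; see Baraud and Birgé (2016).

**Lemma 7.1.** *Almost surely, the following hold for all large $n$.*

1. *$\operatorname{RSS}(f)-\operatorname{RSS}_p\le Cp^m\log^2n$ for every $p\ge1$.*
2. *$\operatorname{RSS}(f)-\operatorname{RSS}_{p_0+2mk}\ge k^m/50$, where $k=\lceil n^{1/(m+3)}\rceil$.*

*Proof.* (1) Let $g\in\mathcal R_p$, $d=g-f$ and $q=pp_0$. By Lemma 2.1, each of $d$ and $-d$ is a sup-inf form in at most $q$ affine functions. So each set $\{\pm d>c\}$ is a Boolean combination of $q$ open half-spaces of $\mathbb R^m$.

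Condition on the regressors. Such combinations cut at most $(n+1)^{(m+1)q}\,2^{(q+1)^m}$ index sets $I$ from the sample. By a union bound, with probability at least $1-n^{-2}$, for all $q$ and all these sets,
$$\Big|\sum_{t\in I}\xi_t\Big|\le A_q\sqrt{|I|},\qquad\text{where }A_q^2=Cq^m\log n.$$

Let $d_{(1)}\ge\cdots\ge d_{(n)}$ be the values $d^+(\mathbf X_t)$ in decreasing order. Writing $d^+=\int_0^\infty\mathbf 1_{\{d>c\}}\,dc$, we get
$$\Big|\sum_t\xi_td^+(\mathbf X_t)\Big|\le A_q\sum_{j=1}^nd_{(j)}\big(\sqrt j-\sqrt{j-1}\big)\le A_q\sqrt{1+\log n}\,\sqrt n\,\|d\|_n.$$
The last step uses $\sqrt j-\sqrt{j-1}\le j^{-1/2}$ and the Cauchy–Schwarz inequality. The same bound holds for $d^-$. Therefore
$$\operatorname{RSS}(f)-\operatorname{RSS}(g)=2n\langle\xi,d\rangle_n-n\|d\|_n^2\le4A_q^2(1+\log n).$$
The Borel–Cantelli lemma gives (1).

(2) Fix a cube in $\Omega$ on which $f$ equals one of its components $\ell$. Divide it into $k^m$ equal cubes, with centers $z_i$ and half-width $\delta$. Put
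$$\psi_i(x)=(\delta-|x-z_i|)^+,\qquad s_i^2=\sum_t\psi_i(\mathbf X_t)^2.$$
The common mean $s^2$ of the $s_i^2$ is of order $n\delta^{m+2}$, which tends to infinity. Since $\psi_i^2\le\delta^2$, the Chernoff bound gives $\frac12\le s_i/s\le2$ for all $i$, except with probability at most $2k^me^{-cn\delta^m}$.

Given such regressors, the variables $Z_i=s_i^{-1}\sum_t\xi_t\psi_i(\mathbf X_t)$ are independent and standard normal. Let $I=\{i:Z_i\ge2\}$. Since $\mathbb P(Z_i\ge2)>1/50$, we have $|I|\ge k^m/50$ except with probability at most $e^{-ck^m}$. Both exceptional probabilities are summable in $n$.

Put $g=f+s^{-1}\sum_{i\in I}\psi_i$. Besides the components of $f$, it uses only the $2mk$ distinct functions $\ell+s^{-1}(\delta\pm(x_j-z_{ij}))$. These belong to $\mathbf A$ for large $n$. Hence $g\in\mathcal R_{p_0+2mk}$, and
$$\operatorname{RSS}(f)-\operatorname{RSS}(g)=\sum_{i\in I}\frac{s_i}s\Big(2Z_i-\frac{s_i}s\Big)\ge|I|.\qquad■$$

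**Theorem 7.2.** *Under the assumptions of this section the following hold almost surely.*

1. *If $\alpha\ge m$, $\lambda_n/\log^2n\to\infty$ and $\lambda_n/n\to0$, then $\hat p_n=p_0$ for all large $n$.*
2. *If $\alpha<m$ and $\lambda_n\le n^{o(1)}$, then $\hat p_n\ge n^{1/(m+4)}$ for all large $n$.*

*In particular, BIC with no cap on $p$ is inconsistent whenever $m\ge2$.*

*Proof.* (1) For $p>p_0$ we have $p^\alpha-p_0^\alpha\ge cp^m$ with $c>0$. On the other hand, Lemma 7.1(1) gives
$$\operatorname{RSS}_{p_0}-\operatorname{RSS}_p\le\operatorname{RSS}(f)-\operatorname{RSS}_p\le Cp^m\log^2n.$$
So for large $n$ no $p>p_0$ is selected.

If $p_0>1$, the compact set $\mathcal R_{p_0-1}$ does not contain $f$, and so lies at a positive $L_2(\mu)$ distance from it. By the uniform law of large numbers (Jennrich, 1969), applied to each of the finitely many Boolean forms, $\operatorname{RSS}(g)/n\to1+\|g-f\|_\mu^2$ uniformly on $\mathcal R_{p_0}$. Hence $\operatorname{RSS}_{p_0-1}-\operatorname{RSS}_{p_0}\ge cn$ for large $n$. Since $\lambda_n=o(n)$, no $p<p_0$ is selected.

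(2) With $k$ as in Lemma 7.1, we have $\lambda_n(p_0+2mk)^\alpha=o(k^m)$. By part (2) of that lemma, the minimum of the criterion is eventually at most $\operatorname{RSS}(f)-k^m/100$. Part (1) then gives $C\hat p_n^{\,m}\log^2n\ge k^m/100$. Thus $\hat p_n\ge ck(\log n)^{-2/m}$, which exceeds $n^{1/(m+4)}$ for large $n$. ■
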